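# Benchmarking Is Learning: Detecting Excess Misclassification Error Is as Hard as Removing It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Bayes error rate can be estimated from much less data than is needed to learn a classifier that attains it. Let the Bayes classifier be the sign of a function in an arbitrary convex family, let the features have an arbitrary known distribution, and leave the label noise unrestricted. Under a weak condition on the floating-point range of the functions, we prove that the minimax error of estimating the Bayes error from $n$ samples equals the minimax excess error of learning, up to a power of $\log n$ and an additive $n^{-1/2}$. The same holds for the easier task of testing whether one given classifier is exactly Bayes optimal. For a family of classifiers with no structure at all, the three rates agree within a factor $\exp(O(\sqrt{\log n}))$.

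The lower bounds place Chebyshev nodes on the regions where a single member of a random ensemble dissents. They require no product structure in the family.

## 1. Introduction

This paper studies how much data can be saved by estimating the best achievable classification error instead of achieving it. Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, let $\mu$ be the law of $X$, and put $\eta(x)=\mathbb E[Y\mid X=x]$. A classifier $h:\mathcal X\to\{-1,1\}$ has error $\mathcal E_\eta(h)=\Pr(h(X)\ne Y)$. The Bayes error and the excess error of $h$ are
$$
\mathcal E^{\rm Bayes}_\eta=\frac12\Big(1-\int|\eta|\,d\mu\Big),\qquad
\mathcal E_\eta(h)-\mathcal E^{\rm Bayes}_\eta=\int_{\{h\eta<0\}}|\eta|\,d\mu . \tag{1}
$$
Thus $h$ is Bayes optimal exactly when $h\eta\ge0$ almost everywhere.

Building on empirical divergence bounds (Berisha et al., 2016), Noshad, Xu and Hero (2019) proposed *learning to benchmark*: estimate $\mathcal E^{\rm Bayes}_\eta$ without learning a Bayes classifier, and stop training when a classifier reaches the estimate. Without assumptions, no rate of convergence is possible (Antos et al., 1999). With assumptions, two opposite behaviors are known.

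In some models the saving is large. For logistic regression with standard Gaussian features in $\mathbb R^d$, the Bayes error can be estimated to constant accuracy from $O(\sqrt d)$ samples, while learning takes order $d$ (Kong and Valiant, 2018). Testing whether labels come from a noiseless Gaussian halfspace is similarly cheap (Balcan et al., 2012). In other models the saving is logarithmic. This happens for $L_1$ functionals on finite alphabets and Hölder balls (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2018), and for testing positivity (Juditsky and Nemirovski, 2002). Those lower bounds perturb many disjoint regions independently. A given family of classifiers under a given feature distribution need not contain such regions.

Less is known for general families. Blais et al. (2021) prove testing lower bounds that are nearly linear in the VC dimension for many classes; see also Chen et al. (2026). There the adversary chooses the feature distribution. Kothari and Livni (2018) treat every class and every fixed feature distribution, and efficiently convert a refutation algorithm into a learner. Their reduction cubes the sample size, and the refutation algorithm must handle misspecified labels.

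We consider the model in which the decision boundary is constrained and the noise is not. Our contributions are the following.

- For convex families of discriminant functions, benchmarking and learning have the same minimax rate up to a polylogarithmic factor (Theorem 3). The rate is given by metric entropy, and the feature distribution is arbitrary, subject to a range condition. A factor $\sqrt{\log n}$ cannot be avoided.
- The lower bound already holds for testing the exact null hypothesis that a given classifier is Bayes optimal. If the family is closed under negation, it holds for every classifier in the family.
- For an arbitrary family, the same conclusion holds if the model also allows ensembles of polylogarithmically many members. With no enlargement of the model, the factor is at most $\exp(O(\sqrt{\log n}))$ (Theorem 6).

Section 2 states the results and Section 3 describes the construction behind them. Section 4 gives examples, and Section 5 lists what remains open. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants, $\operatorname{sgn}0=1$, and classifiers that agree almost everywhere are identified.

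## 2. Limits of Benchmark Learning for Binary Classification

### 2.1 Learning, Benchmarking and Detection

Fix $\mu$ and a nonempty family $\mathcal H$ of measurable classifiers. The model consists of all distributions with marginal $\mu$ that have a Bayes classifier in $\mathcal H$:
$$
\mathcal P=\{\eta:\mathcal X\to[-1,1]\ :\ h\eta\ge0\text{ for some }h\in\mathcal H\}.
$$
All procedures receive $n$ i.i.d. labeled samples and may depend on $\mu$ and $\mathcal H$. In particular, our lower bounds allow unlimited unlabeled data.

**Definition 1.** The *learning risk* and the *benchmarking risk* are
$$
\mathfrak L_n=\inf_{\hat h}\sup_{\eta\in\mathcal P}\mathbb E_\eta\big[\mathcal E_\eta(\hat h)-\mathcal E^{\rm Bayes}_\eta\big],\qquad
\mathfrak B_n=\inf_{\hat{\mathcal E}}\sup_{\eta\in\mathcal P}\mathbb E_\eta\big|\hat{\mathcal E}-\mathcal E^{\rm Bayes}_\eta\big| .
$$
For $h_0\in\mathcal H$, the *detection radius* $\mathfrak D_n(h_0)$ is the infimum of all $\delta>0$ for which some test $T\in[0,1]$ satisfies both of the following:

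- $\mathbb E_\eta T\le1/4$ whenever $h_0$ is Bayes optimal;
- $\mathbb E_\eta T\ge3/4$ whenever $\eta\in\mathcal P$ and $h_0$ has excess error at least $\delta$.

Give $\mathcal H$ the distance $\mu(h\ne h')$. Let $H(v)\in[0,\infty]$ be the logarithm of the least number of closed balls of radius $v$, centered in $\mathcal H$, that cover $\mathcal H$. Define
$$
\Gamma_{\mathcal H}(m)=\sup_{0<v\le1}\min\Big\{v,\sqrt{vH(v)/m}\Big\}. \tag{2}
$$
Note that $\Gamma_{\mathcal H}(am)\ge\Gamma_{\mathcal H}(m)/\sqrt a$ for $a\ge1$. The following upper bounds are standard. They amount to training on half of the data and validating on the other half.

**Theorem 2.** For all $\mathcal H$, $\mu$, $h_0\in\mathcal H$ and $n\ge2$,
$$
\mathfrak D_n(h_0)\le8\big(\mathfrak B_n+n^{-1/2}\big),\qquad
\max\{\mathfrak B_n,\mathfrak L_n\}\le C\log n\,\big(\Gamma_{\mathcal H}(n)+n^{-1/2}\big).
$$

**Proof.** See Appendix A. ∎

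### 2.2 Convex Families of Discriminants

**Assumptions:**

**A.1.** $\mathcal H=\{\operatorname{sgn}f:f\in\mathcal F\}$, where $\mathcal F$ is a convex set of measurable real functions.

**A.2.** There is a number $b\ge1$ such that every $h\in\mathcal H$ equals $\operatorname{sgn}f$ for some positive multiple $f$ of a member of $\mathcal F$ with
$$
\mu\big\{x:\ f(x)\ne0,\ \big|\log|f(x)|\big|>2^b\big\}\le n^{-1/2}. \tag{3}
$$

Assumption A.2 says that about $b$ bits suffice for the *exponent* of $f(x)$ in floating-point notation. It is much weaker than a margin condition: values between $e^{-n}$ and $e^{n}$ are allowed with $b=\log_2n$. The number $b$ may depend on $n$.

**Theorem 3.** Under A.1 and A.2, for every $n\ge2$ there is $h_0\in\mathcal H$ such that
$$
\max\{\mathfrak L_n,\Gamma_{\mathcal H}(n)\}\le C\sqrt b\,(\log n)^C\big(\mathfrak D_n(h_0)+n^{-1/2}\big). \tag{4}
$$
Consequently, after adding $n^{-1/2}$ to each, the four quantities $\mathfrak D_n(h_0)$, $\mathfrak B_n$, $\mathfrak L_n$ and $\Gamma_{\mathcal H}(n)$ agree within a factor $C\sqrt b\,(\log n)^C$. If $\mathcal H=-\mathcal H$, this holds for every $h_0\in\mathcal H$.

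**Proof.** Let $\mathcal G$ consist of the functions supplied by A.2. A convex combination of them is a positive multiple of a member of $\mathcal F$. Apply Theorem 6(a) below with $k=\lceil\log n\rceil+1$, so that $n^{2/k}\le e^2$, and then apply Theorem 2. ∎

**Remark 4.** Some logarithmic factor is necessary. Let $\mu$ be uniform on $S=\lceil\sqrt n\rceil$ points and let $\mathcal H$ contain all classifiers. Assouad's lemma gives $\mathfrak L_n\ge c\sqrt{S/n}$. The Bayes error is an affine function of the $L_1$ distance between the laws of $(X,Y)$ and $(X,-Y)$. Jiao et al. (2018) estimate the $L_1$ distance between two unknown laws on $O(S)$ points with mean squared error $O(S/(n\log n))$ in this regime. Hence $\mathfrak B_n\le C\mathfrak L_n/\sqrt{\log n}$.

**Remark 5.** Comparing the validation error of $h_0$ with an upper confidence bound on the Bayes error is a test of the kind in Definition 1. So is a stopping rule that stops at a Bayes optimal classifier and continues at a suboptimal one. By (4), these procedures cannot work uniformly over $\mathcal P$ at an accuracy much finer than the learning risk.

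### 2.3 Arbitrary Families

The next theorem uses convex combinations of only a few functions. It also trades accuracy against sample size.

**Theorem 6.** There is an absolute constant $C$ such that the following hold for all integers $n,k\ge2$.

(a) Let $\mathcal G$ be a nonempty family of functions satisfying (3) with some $b\ge1$. Suppose that $\mathcal H$ contains the sign of every convex combination of at most $k^C$ members of $\mathcal G$. Then some $h_0\in\mathcal H$ satisfies
$$
\mathfrak D_n(h_0)+n^{-1/2}\ge k^{-C}\,\Gamma_{\operatorname{sgn}\mathcal G}\big(b\,n^{1+2/k}\big).
$$

(b) For every family $\mathcal H$, some $h_0\in\mathcal H$ satisfies
$$
\mathfrak D_n(h_0)+n^{-1/2}\ge e^{-Ck}\,\Gamma_{\mathcal H}\big(n^{1+2/k}\big).
$$

If $\mathcal H=-\mathcal H$, both statements hold for every $h_0\in\mathcal H$.

**Proof.** See Appendix F. ∎

Taking $k$ of order $\sqrt{\log n}$ in (b) gives
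$$
\mathfrak L_n\le e^{C\sqrt{\log n}}\big(\mathfrak D_n(h_0)+n^{-1/2}\big)
$$
with no assumption on $\mathcal H$ or $\mu$.

## 3. Ensemble of Base Classifiers

We construct two priors on $\mathcal P$ that $n$ samples cannot distinguish. Under one, $h_0$ is Bayes optimal, and under the other it is not. Section 3.1 supplies a substitute for independence across regions. Section 3.2 builds the priors, and Section 3.3 shows where convexity enters.

### 3.1 Opaque Priors

A *field* is a random function on $\mathcal X$ with finitely many realizations, each measurable and of finite range. For a field $\theta$, let $\Pi$ be an independent Poisson process of intensity $N\mu$, and let $O=(\Pi,\theta|_\Pi)$.

**Definition 7.** The field $\theta$ is *$N$-opaque* if every real statistic $G(\theta)$ satisfies
$$
\mathbb V\big[\mathbb E[G(\theta)\mid O]\big]\le\tfrac12\mathbb V[G(\theta)].
$$

In words, seeing the field at about $N$ random points explains at most half the variance of any statistic.

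**Lemma 8.**

(a) Let $(\theta_s)_{s\in S}$ be a finite family of measurable functions of finite range. Let $\operatorname{Ent}(x)$ be the Shannon entropy of $\theta_s(x)$ for uniform $s$, and suppose that $N\int\operatorname{Ent}(x)\,d\mu\le\frac14\log|S|$. Then there is a law $\pi$ on $S$, with $\max_s\pi(s)\le|S|^{-1/2}$, under which $\theta_s$ is $N$-opaque.

(b) If $\theta_1,\dots,\theta_L$ are independent and $N$-opaque, then every field of the form $x\mapsto\phi(x,\theta_1(x),\dots,\theta_L(x))$ is $N$-opaque.

(c) If $\theta$ is $N$-opaque and a square-integrable $\hat G(O)$ satisfies $\mathbb E[\hat G\mid\theta]=G(\theta)$, then $\mathbb V[G(\theta)]\le\mathbb E\,\mathbb V[\hat G\mid\theta]$.

**Proof.** See Appendix B. ∎

Part (a) uses the known relation between maximal correlation and the curvature of an entropy difference (Ahlswede and Gács, 1976; Anantharam et al., 2013). Part (b) is a variant of the tensorization theorem of Witsenhausen (1975). Related ideas appear in correlation rounding (Raghavendra and Tan, 2012) and localization schemes (Chen and Eldan, 2022).

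For opaque priors, matching moments along a path makes the data indistinguishable.

**Lemma 9.** Let $(\eta_t)_{t\in\mathbb R}$ be $N$-opaque fields on one finite probability space, all constant on the cells of one finite partition of $\mathcal X$. Suppose that they are differentiable in $t$, that $|\eta_t|,|\partial_t\eta_t|\le\rho\le1/2$, and that $8n\rho^2\le N$. Suppose also that $\mathbb E[\eta_t(x_1)\cdots\eta_t(x_j)]$ does not depend on $t$, for all $j\le k$ and all $x_1,\dots,x_j$. Then every test $T$ based on $n$ samples satisfies
$$
\Big|\frac d{dt}\,\mathbb E\,\mathbb E_{\eta_t}T\Big|^2\le n\Big(\frac{8kn\rho^2}{N}\Big)^k .
$$

**Proof.** The proof iterates a Poincaré-type inequality, as in work on higher-order concentration (Adamczak and Wolff, 2015). See Appendix C. ∎

### 3.2 Chebyshev Nodes on Regions of Dissent

**Definition 10.** A *partial classifier* is a field $\bar g$ with values in $\{-1,0,1\}$, each realization of which agrees with some member of $\mathcal H$ wherever it is nonzero. With $\tau_\pm(x)=\Pr(\bar g(x)=\pm1)$, its *dissent mass* is
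$$
\Delta_K(\bar g)=\int\big(\tau_+\tau_-^K+\tau_-\tau_+^K\big)\,d\mu .
$$

Take independent copies $\bar g_0,\dots,\bar g_{K-1}$ and a classifier $h_0$. Define the disjoint sets on which exactly one copy dissents from $h_0$:
$$
A_i=\{x:\ \bar g_i(x)=-h_0(x),\ \ \bar g_j(x)=h_0(x)\text{ for all }j\ne i\}. \tag{5}
$$
This is a version, with sets in place of points, of the star configurations of Hanneke and Yang (2015). Put
$$
\eta_t=\frac\rho2\,h_0\sum_{i=0}^{K-1}\Big(\cos\frac\pi K-\cos\Big(t+\frac{2\pi i}K\Big)\Big)\mathbf 1_{A_i}. \tag{6}
$$
The numbers $\cos(t+2\pi i/K)$ are the solutions of $T_K(z)=\cos Kt$, where $T_K$ is the Chebyshev polynomial. At $t=\pi/K$ no coefficient in (6) is negative. At $t=0$ exactly one is negative, and it has size of order $K^{-2}$. Moments of order below $K$ do not change in between. This gives the following bound.

**Theorem 11.** Let $k\ge2$ and $K=k+1$, and let $\bar g$ be an $N$-opaque partial classifier. Then some $h_0\in\mathcal H$ satisfies
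$$
\mathfrak D_n(h_0)+n^{-1/2}\ge\frac{c\,\Delta_K(\bar g)}{K^2}\min\Big\{1,\sqrt{\frac{N}{k\,n^{1+1/k}}}\Big\}.
$$
If $\mathcal H=-\mathcal H$, every $h_0\in\mathcal H$ does.

**Proof.** See Appendix D. ∎

### 3.3 Construction of the Ensemble

If both signs are equally likely at $x$, a lone dissent has probability exponentially small in $K$. This causes the loss in Theorem 6(b). For a polynomial loss we need one sign to be rare but not too rare. We arrange this by summing base discriminants, holding some summands fixed and redrawing the others. The same short list of choices must work whatever the law of the discriminant at $x$ may be.

Write $\psi(\tau)=\tau(1-\tau)^K+(1-\tau)\tau^K$.

**Lemma 12.** For each $K\ge3$ there are an integer $J\le K^C$ and a list $\mathcal M$ of $4J$ pairs $(I,I')$ of disjoint subsets of $\{1,\dots,2J\}$, with $I'\neq\emptyset$, that have the following property. Let $Z_1,\dots,Z_{2J}$ be any i.i.d. real random variables, and let $p=\min\{\Pr(Z_1\ge0),\Pr(Z_1<0)\}$. Fix any $w\in[1,2]^{2J}$ and put
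$$
\tau_{I,I'}=\Pr\Big(\sum_{i\in I\cup I'}w_iZ_i\ge0\ \Big|\ (Z_i)_{i\in I}\Big).
$$
Then
$$
\sum_{(I,I')\in\mathcal M}\mathbb E\,\psi(\tau_{I,I'})\ge cK^{-2}p .
$$

**Proof.** The argument is related to the noise stability of weighted majorities (Peres, 2004). See Appendix E. ∎

## 4. Examples

**Linear classifiers on digitized features.** Let $\mathcal X=\{0,\dots,2^B-1\}^d$, let $\mu$ be any distribution on $\mathcal X$, and let $\mathcal H$ be the halfspaces. By Cramer's rule, each halfspace has integer weights of size $2^{O(d(B+\log d))}$. So A.2 holds with $b=O(\log(2dB))$, and $\mathcal H=-\mathcal H$. Theorem 3 therefore applies to every distribution of the features and to every linear classifier $h_0$.

**Gaussian features.** For halfspaces under $N(0,I_d)$, one has $b=O(\log\log n)$ and $\Gamma_{\mathcal H}(n)\asymp\min\{1,\sqrt{d/n}\}$. Fix a small $\varepsilon$, let $d\to\infty$, and take $k\asymp\varepsilon^{-c}$ in Theorem 6(a). Detecting an excess error $\varepsilon$ then requires $d^{\,1-O(\varepsilon^c)}$ samples. Thus the $O(\sqrt d)$ bound of Kong and Valiant (2018) depends on the logistic form of the noise. Linearity of the Bayes classifier is not enough.

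**Smooth decision boundaries.** Let $\mu$ have a density on $[0,1]^d$, $d\ge2$, that is bounded above and away from zero. Let $\mathcal F$ consist of the functions $x_d-\varphi(x_1,\dots,x_{d-1})$, where $\varphi$ takes values in $[0,1]$ and lies in a Hölder ball of order $\beta$ (Mammen and Tsybakov, 1999). Here $b=O(\log\log n)$ and $H(v)\asymp v^{-(d-1)/\beta}$ for small $v$ (Clements, 1963). The common rate in Theorem 3 is
$$
n^{-\min\{1/2,\ \beta/(\beta+d-1)\}} .
$$
So the Bayes error can be estimated at the parametric rate, up to logarithms, exactly when $\beta\ge d-1$.

**Voting classifiers and networks.** Any family $\mathcal G$ of $\pm1$-valued classifiers satisfies (3) with $b=1$. By Theorem 6(a), benchmarking weighted votes of $(\log n)^C$ members is, up to logarithms, at least as hard as learning $\mathcal G$. Likewise, a convex combination of $J$ networks of width $W$ and equal depth is a network of width $JW$. Under (3), benchmarking at width $W(\log n)^C$ is in the same sense at least as hard as learning at width $W$.

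## 5. Conclusion

When only the Bayes classifier is modeled, and it comes from a convex family satisfying A.2, training followed by validation is a minimax optimal benchmark learner up to logarithmic factors. It is also a nearly optimal way to decide whether a classifier can be improved at all. A polynomial saving requires assumptions on the noise, or more information than labeled random samples provide.

Several questions remain open. The power of $\log n$ in our proof is large, while Remark 4 forces only $\sqrt{\log n}$. We do not know whether A.2 can be removed, or whether the factor $\exp(O(\sqrt{\log n}))$ for nonconvex families can be made polylogarithmic. Our results concern two classes and sample size only. The learner in Theorem 2 uses $\mu$ and need not be computationally efficient.

## Appendix A. Proof of Theorem 2

Put $r=\mathfrak B_n+n^{-1/2}$. Subtract a nearly minimax estimate of the Bayes error from the empirical error of $h_0$. This estimates the excess error with mean absolute error at most $r$. Reject when the estimate is at least $4r$. Markov's inequality gives $\mathfrak D_n(h_0)\le8r$.

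For the learning bound, put $\delta=\Gamma_{\mathcal H}(n)+n^{-1/2}$. We may assume that $\delta\le1/2$. By (2), $H(v)\le n\delta^2/v$ for $v\ge\delta$. Let $v_j=2^{-j}$, let $j_*$ be the largest index with $v_{j_*}\ge\delta$, and let $\mathcal N_j$ be a minimal $v_j$-cover. Then $j_*\le\log_2n$ and $|\mathcal N_0|=1$.

Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ at distance at most $2v_j$. The difference of their losses is bounded by $1$ and has second moment at most $2v_j$. By Bernstein's maximal inequality, the largest empirical deviation of these differences has expectation at most
$$
C\sqrt{\frac{v_j\log(2|\mathcal N_j|)}n}+\frac{C\log(2|\mathcal N_j|)}n\le C\delta .
$$
Summing along the chain of parents shows that empirical risk minimization over $\mathcal N_{j_*}$ has expected excess error at most $v_{j_*}+Cj_*\delta\le C\delta\log n$.

Finally, train this learner on half of the sample and report its error on the other half. This gives the bound on $\mathfrak B_n$. ∎

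## Appendix B. Proof of Lemma 8

For fixed $\Pi$, let $P_\Pi$ denote conditional expectation given $\theta|_\Pi$. It is an orthogonal projection that fixes constants. Opacity means that $\mathbb E_\Pi P_\Pi\le\frac12$ as an operator on functions of mean zero.

**(a)** For a law $\pi$ on $S$, let $\pi_\Pi$ be the law of $\theta_s|_\Pi$. Choose $\pi$ to maximize
$$
F(\pi)=\operatorname{Ent}(\pi)-2\,\mathbb E_\Pi\operatorname{Ent}(\pi_\Pi).
$$
The expectation is a finite sum, since it depends only on the partition of $S$ induced by $\Pi$. For the uniform law, subadditivity of entropy gives $\mathbb E_\Pi\operatorname{Ent}(\pi_\Pi)\le N\int\operatorname{Ent}(x)\,d\mu$. Hence the maximizer has $F(\pi)\ge\frac12\log|S|$.

Perturb the maximizer to $(1+tG)\pi$, where $\mathbb E_\pi G=0$. The second derivative of $F$ at $t=0$ is
$$
-\|G\|^2+2\,\mathbb E_\Pi\|P_\Pi G\|^2 .
$$
It must be nonpositive, which is opacity.

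The first derivative vanishes for every such $G$. So
$$
-\log\pi(s)+2\,\mathbb E_\Pi\log\pi_\Pi(\theta_s|_\Pi)
$$
is constant on the support of $\pi$, and equals its mean $F(\pi)$. Its second term is nonpositive. Therefore $\pi(s)\le e^{-F(\pi)}\le|S|^{-1/2}$.

**(b)** For the tuple $(\theta_1,\dots,\theta_L)$ we have $P_\Pi=P^1_\Pi\otimes\cdots\otimes P^L_\Pi$. For nonempty $B\subseteq\{1,\dots,L\}$, let $W_B$ consist of the functions that have mean zero in each coordinate of $B$ and do not depend on the other coordinates. These spaces are orthogonal, are invariant under every $P_\Pi$, and span the functions of mean zero.

Fix $l\in B$. The projection $P_\Pi$ is dominated by $P^l_\Pi$ acting on coordinate $l$ alone. Hence $\mathbb E_\Pi P_\Pi\le\frac12$ on $W_B$, and the tuple is opaque. Applying $\phi$ restricts the set of statistics and coarsens the observation, so it preserves opacity.

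**(c)** By the Cauchy–Schwarz inequality and opacity,
$$
\mathbb V[G]=\operatorname{Cov}(G,\hat G)=\operatorname{Cov}\big(\mathbb E[G\mid O],\hat G\big)\le\sqrt{\tfrac12\mathbb V[G]\,\mathbb V[\hat G]} .
$$
Thus $2\mathbb V[G]\le\mathbb V[\hat G]=\mathbb V[G]+\mathbb E\,\mathbb V[\hat G\mid\theta]$. ∎

## Appendix C. Proof of Lemma 9

Let $V\subset L^2(\mu)$ be the finite-dimensional space of functions that are constant on the cells of the partition. For a function $G$ on $V$, regard the derivative $D^jG$ as a symmetric element of $V^{\otimes j}\subset L^2(\mu^j)$, with that norm. The function $\Psi(\eta)=\mathbb E_\eta T$ is a polynomial on $V$.

**Derivatives of $\Psi$.** Let $|\eta|\le1/2$ and put $s_i=Y_i/(1+Y_i\eta(X_i))$. Given the features, the $s_i$ are independent, with mean zero and variance $1/(1-\eta(X_i)^2)\le2$. The likelihood ratio formula gives
$$
\Psi(\eta+u)=\mathbb E_\eta\Big[T\prod_{i=1}^n\big(1+u(X_i)s_i\big)\Big].
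$$
Hence, for symmetric $A\in V^{\otimes j}$,
$$
\langle D^j\Psi(\eta),A\rangle=j!\ \mathbb E_\eta\Big[T\sum_{i_1<\dots<i_j}A(X_{i_1},\dots,X_{i_j})\,s_{i_1}\cdots s_{i_j}\Big].
$$
The summands are orthogonal, and each has second moment at most $2^j\|A\|^2$. The Cauchy–Schwarz inequality yields
$$
\|D^j\Psi(\eta)\|^2\le j!\,(2n)^j. \tag{7}
$$

**A Poincaré-type inequality.** Fix $t$, and write $\eta=\eta_t$ and $\sigma=\rho^2/N$. We claim that every polynomial $G$ on $V$ satisfies
$$
\mathbb V[G(\eta)]\le\sum_{j\ge1}\frac{\sigma^j}{j!}\,\mathbb E\|D^jG(\eta)\|^2. \tag{8}
$$
For $u\in V$, put $G_u(\eta)=e^{\langle u,\eta\rangle}$ and $\hat G_u=\prod_{x\in\Pi}(1+u(x)\eta(x)/N)$. The Poisson generating functional gives
$$
\mathbb E[\hat G_u\mid\eta]=G_u,\qquad
\mathbb E[\hat G_u\hat G_{u'}\mid\eta]=G_uG_{u'}\exp\Big(\frac1N\int uu'\eta^2\,d\mu\Big).
$$
Every polynomial $G$ is a finite linear combination of derivatives of $G_u$ with respect to $u$ at $u=0$. Let $\hat G$ be the same combination of derivatives of $\hat G_u$. Expanding the exponential and differentiating in $u$ and $u'$ gives $\mathbb E[\hat G\mid\eta]=G(\eta)$ and
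$$
\mathbb V[\hat G\mid\eta]=\sum_{j\ge1}\frac1{j!\,N^j}\int\big(D^jG(\eta)\big)^2\prod_{i=1}^j\eta(x_i)^2\,d\mu^j .
$$
Lemma 8(c) and $|\eta|\le\rho$ now give (8).

**Iteration.** There is a polynomial $Q$ of degree at most $k$ with $\mathbb E D^jQ(\eta)=\mathbb E D^j\Psi(\eta)$ for $0\le j\le k$. Indeed, these equations determine the homogeneous parts of $Q$ one at a time, starting from degree $k$. Put
$$
R=\Psi-Q,\qquad e_j=\sigma^j\,\mathbb E\|D^jR(\eta)\|^2,\qquad q=2n\sigma\le\tfrac14 .
$$
For $j>k$, inequality (7) gives $e_j\le j!\,q^j$. For $1\le j\le k$, every coordinate of $D^jR(\eta)$ has mean zero. Applying (8) to the coordinates in an orthonormal basis gives
$$
e_j\le\sum_{i\ge1}\frac{e_{j+i}}{i!}
\le\sum_{l=j+1}^ke_l+\sum_{l>k}\frac{l!}{(l-j)!}\,q^l
\le\sum_{l=j+1}^ke_l+2\,k!\,(2q)^{k+1}.
$$
The last step uses $l!/(l-j)!\le k!\,2^l$. Downward induction on $j$ shows that
$$
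e_1\le2^kk!\,(2q)^{k+1}\le2q\,(4kq)^k .
$$

By the moment assumption, $\mathbb E\,Q(\eta_s)$ does not depend on $s$. Therefore
$$
\Big|\frac d{ds}\mathbb E\,\Psi(\eta_s)\Big|_{s=t}^2
=\big|\mathbb E\langle\partial_t\eta_t,DR(\eta_t)\rangle\big|^2
\le\frac{\rho^2e_1}{\sigma}\le4n\rho^2(4kq)^k .
$$
Since $\rho\le1/2$ and $q=2n\rho^2/N$, the lemma follows. ∎

## Appendix D. Proof of Theorem 11

**Choice of $h_0$.** For each realization of $\bar g$, choose a member $g$ of $\mathcal H$ that extends it. For fixed $h_0$, the sets (5) satisfy
$$
\alpha:=\mathbb E\,\mu(A_0)=\int\tau_{-h_0(x)}(x)\,\tau_{h_0(x)}(x)^{K-1}\,d\mu(x).
$$
If $h_0$ is drawn as an independent copy of $g$, the mean of $\alpha$ is at least $\Delta_K(\bar g)$. So some $h_0\in\mathcal H$ has $\alpha\ge\Delta_K(\bar g)$.

If $\mathcal H=-\mathcal H$ and $h_0$ is prescribed, then $-\bar g$ is also an opaque partial classifier. The values of $\alpha$ for $\bar g$ and $-\bar g$ sum to at least $\Delta_K(\bar g)$. In either case we may assume that $\alpha\ge\Delta_K(\bar g)/2$.

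**The two priors.** Define $\eta_t$ by (6), with
$$
\rho^2=\min\Big\{\frac14,\ \frac N{800\,k\,n^{1+1/k}}\Big\}.
$$
At $t=\pi/K$ all the angles are odd multiples of $\pi/K$. Hence $h_0\eta_{\pi/K}\ge0$, and $h_0$ is Bayes optimal.

At $t=0$ only the coefficient of $A_0$ is negative. The extension $g_0$ of $\bar g_0$ equals $-h_0$ on $A_0$ and $h_0$ on every other $A_i$. So $g_0\eta_0\ge0$, and $\eta_0\in\mathcal P$. By (1), the excess error of $h_0$ under $\eta_0$ is
$$
\frac\rho2\Big(1-\cos\frac\pi K\Big)\mu(A_0)\ge\frac{\rho\,\mu(A_0)}{K^2}. \tag{9}
$$

**Indistinguishability.** Each $\eta_t$ is $N$-opaque by Lemma 8(b). For $j\le k$, the moment $\mathbb E[\eta_t(x_1)\cdots\eta_t(x_j)]$ is a trigonometric polynomial in $t$ of degree less than $K$. It has period $2\pi/K$, because the copies $\bar g_i$ are exchangeable. It is therefore constant. Lemma 9 bounds the derivative of $\mathbb E\,\mathbb E_{\eta_t}T$ by $10^{-k}$, so every test satisfies
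$$
\big|\mathbb E\,\mathbb E_{\eta_0}T-\mathbb E\,\mathbb E_{\eta_{\pi/K}}T\big|\le0.02 . \tag{10}
$$

**Conclusion.** If $N\alpha<8$, then $\rho\alpha\le n^{-1/2}$ and the theorem is immediate. Suppose that $N\alpha\ge8$. Lemma 8(c), applied to the field $\mathbf 1_{A_0}$ and the estimator $|\Pi\cap A_0|/N$, gives $\mathbb V[\mu(A_0)]\le\alpha/N$. Hence $\mu(A_0)\ge\alpha/2$ with probability at least $1/2$.

Consider a test as in Definition 1 with $\delta\le\rho\alpha/(2K^2)$. By (9), its mean rejection probability is at least $3/8$ under $\eta_0$. Under $\eta_{\pi/K}$ it is at most $1/4$. This contradicts (10). Therefore $\mathfrak D_n(h_0)\ge\rho\alpha/(2K^2)$. ∎

## Appendix E. Proof of Lemma 12

The integer $J$ is chosen below. Split $\{1,\dots,2J\}$ into two halves. The list $\mathcal M$ contains:

- the pairs $(\emptyset,\{1,\dots,m\})$ for $1\le m\le2J$;
- the pairs $(I,I'_m)$, where $I$ is either half and $I'_m$ consists of the first $m$ indices of the other half, for $1\le m\le J$.

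Write $\Sigma_I=\sum_{i\in I}w_iZ_i$ and $r(\tau)=\min\{\tau,1-\tau\}$. We will use the implication
$$
r(\tau)\le1/K\quad\Longrightarrow\quad\psi(\tau)\ge r(\tau)/4. \tag{11}
$$

Put $r_m=r(\tau_{\emptyset,\{1,\dots,m\}})$. Then $r_1=p$. Also $r_m\ge p\,r_{m-1}$, because adding a term of the same sign preserves the sign of a sum. If some $r_m$ is at most $1/K$, the first such value is at least $p/K$, and (11) finishes the proof. We may therefore assume that $p>1/K$ and $r_{2J}>1/K$.

**One summand rarely changes the sign.** We claim that there is an absolute constant $C_0\ge1$ such that, for $|I_0|=m\ge K^3$, $l\notin I_0$ and any real $t$,
$$
\Pr\big(\operatorname{sgn}(t+\Sigma_{I_0})\ne\operatorname{sgn}(t+\Sigma_{I_0}+w_lZ_l)\big)\le C_0m^{-1/3}. \tag{12}
$$
We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). With $\mathcal Q(\xi;\lambda)=\sup_a\Pr(a\le\xi\le a+\lambda)$, it states that independent random variables $\xi_i$ satisfy
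$$
\mathcal Q\Big(\sum_i\xi_i;\lambda\Big)\le C\Big(\sum_i\big(1-\mathcal Q(\xi_i;\lambda)\big)\Big)^{-1/2}.
$$

Put $\epsilon=m^{-1/3}<p$, and choose $u$ with $\Pr(|Z_1|>u)\le\epsilon\le\Pr(|Z_1|\ge u)$. Then $u>0$. One of the events $\{Z_1\ge u\}$ and $\{Z_1\le-u\}$ has probability at least $\epsilon/2$, and the opposite sign has probability at least $p$. So $\mathcal Q(w_iZ_i;u/2)\le1-\epsilon/2$, and hence
$$
\mathcal Q(\Sigma_{I_0};u/2)\le C(m\epsilon)^{-1/2}=C\epsilon .
$$
A change of sign requires $|Z_l|>u$ or $|t+\Sigma_{I_0}|\le2u$. This proves (12).

**An intermediate value argument.** Set
$$
m_0=\big\lceil(16C_0K)^3\big\rceil,\qquad J=\big\lceil(128\,C_0m_0K^2)^3\big\rceil .
$$
The indicator of $\{\Sigma_{\{1,\dots,2J\}}\ge0\}$ has variance at least $1/(2K)$. Apply the Efron–Stein inequality to the two halves. For one half $I$, the expected conditional variance given $(Z_i)_{i\in I}$ is at least $1/(4K)$.

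Put $R_m=r(\tau_{I,I'_m})$. Then $\mathbb ER_J\ge1/(4K)$ and $R_J\le1/2$, so
$$
\Pr\Big(R_J\ge\frac1{8K}\Big)\ge\frac1{4K}.
$$
Applying (12) a total of $m_0$ times gives
$$
\mathbb ER_{m_0}\le\Pr\big(\operatorname{sgn}\Sigma_I\ne\operatorname{sgn}\Sigma_{I\cup I'_{m_0}}\big)\le C_0m_0J^{-1/3}\le\frac1{128K^2}.
$$
By Markov's inequality, $R_{m_0}\ge1/(16K)$ with probability at most $1/(8K)$. Finally, (12) with $t=\Sigma_I$ gives $|R_{m+1}-R_m|\le1/(16K)$ for $m\ge m_0$.

Thus, with probability at least $1/(8K)$, the sequence $R_{m_0},\dots,R_J$ starts below $1/(16K)$ and ends at or above $1/(8K)$. Its steps are at most $1/(16K)$, so it visits $[1/(16K),1/(8K)]$. By (11),
$$
\sum_m\mathbb E\,\psi(\tau_{I,I'_m})\ge\frac1{512K^2}. \qquad ∎
$$

## Appendix F. Proof of Theorem 6

In part (a) put $\mathcal H_0=\operatorname{sgn}\mathcal G$. In part (b) put $\mathcal H_0=\mathcal H$ and $b=1$. Let $K=k+1$, $m=bn^{1+2/k}$ and $\gamma=\Gamma_{\mathcal H_0}(m)/2$. Below, $H$ is the entropy of $\mathcal H_0$. We may assume that $\gamma\ge2k^{C_1}n^{-1/2}$, where $C_1\ge2$ is an absolute constant chosen in Step 4. Otherwise there is nothing to prove.

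**Step 1: a local packing.** By (2), there is $u>\gamma$ with $H(u)>m\gamma^2/u$. Let $v_i=2^{-i}$, and choose $j$ with $v_j\le u<2v_j$. Let $D_i$ be the supremum of $\log|S|$ over finite sets $S\subset\mathcal H_0$ whose pairwise distances lie in $(v_i,4v_i]$.

A maximal $v_i$-separated subset of a ball of radius $2v_i$ covers that ball at radius $v_i$. Hence $H(u)\le\sum_{i=1}^jD_i$. If $D_i\le m\gamma^2/(4v_i)$ for all $i\le j$, this sum is less than $m\gamma^2/u$, which is impossible. So there are a number $v$ and a finite set $S\subset\mathcal H_0$, with pairwise distances in $(v,4v]$, such that $D=\log|S|$ satisfies
$$
\min\big\{v,\sqrt{vD/m}\big\}\ge\gamma/2. \tag{13}
$$
In particular, $v\ge k^{C_1}n^{-1/2}$ and $D\ge16$.

By Theorem 11 and (13), it suffices to find an $N$-opaque partial classifier $\bar g$ with
$$
N\ge\frac{k^{-C}D}{v\,b\,n^{1/k}},\qquad
\Delta_K(\bar g)\ge\begin{cases}k^{-C}v&\text{in part (a)},\\ 2^{-K}v/4&\text{in part (b)}.\end{cases} \tag{14}
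$$

**Step 2: making the signs opaque.** Every member of $S$ is within distance $4v$ of any fixed member. The binary entropy of $z$ is at most $z\log(e/z)$, which is concave and increasing on $[0,1]$. So the uniform law on $S$ has $\int\operatorname{Ent}(x)\,d\mu\le4v\log(e/v)$.

Lemma 8(a) gives a law $\pi_1$ on $S$, with atoms at most $e^{-D/2}$, under which the random classifier $h$ is opaque at level $N=D/(16v\log(e/v))$. This level satisfies (14), because $\log(e/v)\le kn^{1/k}$.

Let $s(x)$ be a most likely value of $h(x)$, and let $p(x)=\pi_1(h(x)\ne s(x))\le1/2$. Then $\int p\,d\mu\le4v$. Two independent draws are distinct with probability at least $1/2$, so $\int2p(1-p)\,d\mu\ge v/2$. Hence
$$
\Delta_K(h)\ge2^{-K}\int p\,d\mu\ge2^{-K}v/4 .
$$
This proves part (b).

For part (a), put $U=\{p>1/K\}$, so that $\mu(U)\le4Kv$. If $\int_{U^c}p\,d\mu\ge v/8$, then (11) gives $\Delta_K(h)\ge v/32$, and we are done.

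Otherwise, let $S'$ consist of the $h\in S$ with $\mu(\{h\ne s\}\setminus U)\le v/4$. Markov's inequality gives $\pi_1(S')\ge1/2$, so $|S'|\ge e^{D/2}/2\ge e^{D/4}$. Any two distinct members of $S'$ disagree on a subset of $U$ of measure at least $v/2$.

**Step 3: making the magnitudes opaque.** For $h\in S'$, choose $f_h\in\mathcal G$ with $\operatorname{sgn}f_h=h$. Let $\kappa=K^{-C_2}$, where the absolute constant $C_2$ is chosen in Step 4. Partition $\mathbb R$ into the following cells:

- the point $0$;
- the intervals $\pm[e^{\kappa i},e^{\kappa(i+1)})$, for integers $i$ with $|i|\le2^b/\kappa+1$;
- one overflow cell containing everything else.

Let $\theta_h(x)$ be the cell of $f_h(x)$ for $x\in U$, and a fixed symbol for $x\notin U$. There are at most $C2^b/\kappa$ cells. So the uniform law on $S'$ has $\int\operatorname{Ent}(x)\,d\mu\le CKvb\log K$.

Lemma 8(a) gives a law $\pi_2$ on $S'$, with atoms at most $1/2$, under which $\theta_h$ is opaque at level
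$$
N=\frac{cD}{Kvb\log K}.
$$
This level satisfies (14). Let $p_2(x)$ be the probability under $\pi_2$ of the less likely sign at $x$. Comparing two independent draws, as in Step 2, gives $\int_Up_2\,d\mu\ge v/8$.

**Step 4: the ensemble.** Take $J$ and $\mathcal M$ from Lemma 12. Let $f_1,\dots,f_{2J}$ be independent copies of $f_h$ under $\pi_2$, with cell fields $\theta_1,\dots,\theta_{2J}$. Let $w$ be independent and uniform on $[1,2]^{2J}$.

Apply Lemma 12 at each $x\in U$, with $Z_i=f_i(x)$. Integrate over $x$ and average over $w$. Some pair $(I,I')\in\mathcal M$ then satisfies
$$
\mathbb E\int_U\psi\big(\tau_{I,I'}(x)\big)\,d\mu(x)\ge\frac{cv}{K^2J}. \tag{15}
$$
Put $g=\operatorname{sgn}\sum_{i\in I\cup I'}w_if_i$. Since $2J\le k^C$, we have $g\in\mathcal H$. Set $\bar g(x)=g(x)$ if $x\in U$ and this sign is determined by $w$ and the cells $\theta_i(x)$, $i\in I\cup I'$. Set $\bar g(x)=0$ otherwise.

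We now bound the probability that the sign is undetermined. Suppose that none of the values $f_i(x)$, $i\in I\cup I'$, lies in the overflow cell, and let $M$ be the largest of their absolute values. If $M=0$, the sign is determined. If $M>0$, moving the values within their cells changes the sum by at most $8J\kappa M$. Condition on everything except the weight of a summand of size $M$. The sum then lies within $8J\kappa M$ of zero with probability at most $16J\kappa$. Using (3) for the overflow cell, we obtain
$$
\mathbb E\,\mu\{x\in U:\bar g(x)=0\}\le64JK\kappa v+2Jn^{-1/2}. \tag{16}
$$

Given $w$ and $(f_i)_{i\in I}$, the integrand in (15) is the probability that, among $K+1$ independent copies of $g(x)$, the first disagrees with all the others. By a union bound, replacing $g$ with $\bar g$ lowers the left side of (15) by at most $K+1$ times (16).

Recall that $J\le K^C$ and $n^{-1/2}\le k^{-C_1}v$. For sufficiently large absolute constants $C_1$ and $C_2$, the loss is at most half of the right side of (15). We can therefore fix $w$ and $(f_i)_{i\in I}$ so that the resulting partial classifier has
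$$
\Delta_K(\bar g)\ge\frac{cv}{2K^2J}\ge k^{-C}v .
$$
It is a pointwise function of the independent $N$-opaque fields $\theta_i$, $i\in I'$, so it is $N$-opaque by Lemma 8(b). This establishes (14) and completes the proof. ∎
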